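# TIGHT DIMENSION-FREE BOUNDS FOR LOW-PRECISION SGD WITHOUT STRONG CONVEXITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Storing a model in fixed point makes training cheaper, and one would like the required precision not to grow with the dimension $d$. Li and De Sa bounded the error of low-precision SGD using an $\ell_1$ condition number $\kappa_1$ and an $\ell_1$ noise level $\sigma_1$ in place of $d$. We observe that $\kappa_1\ge\sqrt d$ for every problem. For the same algorithm and output, we prove a bound that implies theirs up to an absolute constant and needs no strong convexity. We also prove matching lower bounds for convex objectives. With the best step size and stopping time, the worst-case error is independent of $\kappa_1$ and grows only as $\sigma_1^{1/3}$ for large $\sigma_1$. Finally, we show that truncating the rounding probabilities to finitely many bits removes $\sigma_1$ altogether. For convex losses, it removes the need for any $\ell_1$ assumption.

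## 1 INTRODUCTION

Large models are increasingly trained with numbers that have only a few bits. The basic algorithm for this is low-precision SGD (LP-SGD), which randomly rounds each iterate to a grid of spacing $\delta$. Li et al. (2017) bounded the resulting error by a term proportional to $\delta\sqrt d$, so their guarantee asks for more bits as the model grows. To avoid this, Li and De Sa (2019, Theorem 1) gave the bound

$$\mathbf E[f(\bar w_T)-f(w^*)]\le\frac{\|w_0-w^*\|_2^2}{2\alpha T}+\frac{\alpha\sigma^2+\delta\sigma_1}{2}+\frac{\delta^2L_1^2}{4\mu}.\tag{1}$$

Here $\alpha$ is the step size, $T$ is the number of steps and $\mu$ is the strong convexity constant. The parameters $\sigma$ and $\sigma_1$ measure gradient noise in $\ell_2$ and $\ell_1$, and $L_1$ is an $\ell_2$-to-$\ell_1$ Lipschitz constant for the gradients.

The dimension still enters (1) in two ways. First, $\kappa_1=L_1/\mu$ is always at least $\sqrt d$ (Lemma 1), so the last term is always at least $\delta^2L_1\sqrt d/4$. Second, dense noise has $\sigma_1\approx\sigma\sqrt d$. We remove the first dependence, determine how much of the second is real, and then remove the remainder by a small change to the rounding.

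**Table 1:** Bits that suffice for an expected objective gap of $\epsilon$, when $w_0=0$ and $\|w^*\|_2\le R$. We write $A=L_1R^2/\epsilon\ge1$, $S=\sigma R/\epsilon$ and $S_1=\sigma_1R/\epsilon$. The last two columns give the growth in $d$ when $A$ and $S$ are fixed.

| Bound | Number of bits | $\sigma_1$ bounded | $\sigma_1=\sigma\sqrt d$ |
|---|---|---|---|
| Prior bound (1) | $\log_2\mathcal O(S_1+\sqrt{\kappa_1A})$ | $\ge\frac14\log_2d$ | $\ge\frac12\log_2d$ |
| Theorem 1 (same algorithm) | $\log_2\mathcal O(A+\min\{S_1,\ AS+A^{2/3}S_1^{1/3}\})$ | none | $\frac16\log_2d$ |
| Theorem 3 (truncated rounding) | $\log_2\mathcal O(A+\min\{S_1,\ AS\})$ | none | none |

Table 1 compares the bounds. Our contributions are these:

- We strengthen (1) for the unmodified algorithm, allowing $\mu=0$ and a larger range of step sizes (Theorem 1).
- We show that every term of the new bound is needed, and we determine the optimally tuned worst-case error of LP-SGD on convex problems up to an absolute constant (Theorem 2).
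- We show that rounding with $\log_2T$ random bits gives a bound free of $d$, $\mu$ and $\sigma_1$ (Theorem 3). For convex losses, $L_1$ can also be replaced by an $\ell_p$ growth condition on the average loss for any $p>2$, whereas $p=2$ is impossible (Theorem 4).

## 2 RELATED WORK

One line of work gives upper bounds for gradient methods with rounded iterates. Golovin et al. (2013) treat online learning, Li et al. (2017) convex and strongly convex SGD, and Xia et al. (2023) gradient descent under the Polyak–Łojasiewicz inequality. Yang et al. (2019) reduce the error by averaging in high precision. These bounds depend on $d$. Markov et al. (2023) assume the Polyak–Łojasiewicz inequality and compete with the best point of a coarser, randomly shifted lattice. The closest work is that of Li and De Sa (2019). We use their setting, and the first step of our proof of Theorem 1 is their argument.

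A second line gives lower bounds. Yang et al. (2019) show that an error of order $\delta\sigma$ occurs in one dimension. Kim and Park (2026) show that a Hessian with a random eigenbasis spreads rounding errors over all coordinates. This makes (1) tight for well-conditioned quadratics at a constant step size, and one of our lower-bound instances uses the same spreading mechanism. Our improvement lies in the complementary regime $\alpha T<1/\mu$. Other recent sharp results concern rounded features in linear models (Wang and Mahoney, 2026) and stability (Shin and Park, 2026).

Stochastic rounding with few random bits has been studied as a source of bias (El Arar et al., 2024; Fitzgibbon and Felix, 2025). Withholding small gradient entries is also a familiar way to save communication (Strom, 2015). We are not aware of an earlier result in which this bias removes a dependence on the dimension.

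## 3 TIGHT DIMENSION-FREE BOUNDS FOR SGD

We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$. The $b$-bit fixed-point numbers form the set $D=\delta\cdot\{-2^{b-1},\dots,2^{b-1}-1\}$. The quantizer $Q$ rounds each coordinate, independently and without bias, to an adjacent multiple of $\delta$, and then clips it to the range of $D$. LP-SGD starts from $w_0\in D^d$ and runs

$$w_{t+1}=Q\big(w_t-\alpha\nabla f_{i_t}(w_t)\big),$$

where the indices $i_t$ are independent and uniform. Its output $\bar w_T$ is drawn uniformly from $w_0,\dots,w_{T-1}$.

As in the proof of (1), we suppose that a minimizer $w^*$ has all its coordinates in the range of $D$. We let $R\ge\|w_0-w^*\|_2$ and $\Delta(w)=f(w)-f(w^*)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only. Our assumptions are those of Li and De Sa, except that $\mu$ may vanish.

**Assumption 1.** *For all $i,w,v$, $\ \|\nabla f_i(w)-\nabla f_i(v)\|_2\le L\|w-v\|_2$.*

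**Assumption 2.** *For all $i,w,v$, $\ \|\nabla f_i(w)-\nabla f_i(v)\|_1\le L_1\|w-v\|_2$.*

When both hold we may take $L\le L_1$.

**Assumption 3.** *The average $f$ is $\mu$-strongly convex for some $\mu\ge0$.*

The individual $f_i$ need not be convex.

**Assumption 4.** *$\mathbf E\|\nabla f_i(w^*)\|_2^2\le\sigma^2$ and $\mathbf E\|\nabla f_i(w^*)\|_1\le\sigma_1$.*

Because Hessians are symmetric, Assumption 2 has several further consequences.

**Lemma 1.** *(a) Assumption 2 is equivalent to $\|\nabla f_i(w)-\nabla f_i(v)\|_2\le L_1\|w-v\|_\infty$ for all $i,w,v$.*

*(b) Assumptions 2 and 3 imply $\mu\sqrt d\le L_1$.*

*(c) Assumption 2 implies $\Delta(w^*+v)\le L_1\|v\|_4^2$ for all $v$.*

By part (c), many small errors cost much less than their Euclidean norm suggests. The usual potential $\|w-w^*\|_2^2$ overcharges for them. We use a potential that is quartic in small coordinates and quadratic in large ones. For a scale $r\ge\delta$, define

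$$h(u)=\sqrt{r^2+u^2}-r,\qquad\varphi(u)=\tfrac12h(u)^2,\qquad c(u)=\frac{ru}{\sqrt{r^2+u^2}},\qquad\eta=\frac{\delta^2}{r^2}.$$

Up to scaling, $h$ is the pseudo-Huber function. These maps act on vectors coordinatewise, and they appear only in the analysis.

**Lemma 2.** *Let $w\in D^d$, $x=w-w^*$ and $a\in\mathbb R^d$. Then*

$$\mathbf E\|h(Q(w-a)-w^*)\|_2^2\le\|h(x)\|_2^2-2\langle a,x-c(x)\rangle+2\|a\|_2^2+2\delta\sum_k|a_k|\varphi''(x_k)+3\delta\eta\|a\|_1.$$

The analysis behind (1) charges $\delta\|a\|_1$ for rounding. Here that charge is discounted by $\eta$. The remaining sum is controlled by $\|a\|_2$, because $\varphi''\le3h/r$. This leads to our main result.

**Theorem 1.** *Suppose that Assumptions 1–4 hold. Let $\tau=\min\{\alpha T,1/\mu\}$, and suppose that $\alpha L^2\tau\le1/2$. Then LP-SGD satisfies*

$$\mathbf E\,\Delta(\bar w_T)\lesssim\frac{R^2}{\alpha T}+\alpha\sigma^2+\delta^2L_1^2\tau+\min\Big\{\delta\sigma_1,\ \ \delta\sigma L_1\tau+\delta L_1\sqrt{\delta\sigma_1\tau}\Big\}.\tag{2}$$

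The step size condition for (1) is $\alpha<\mu/(2L^2)$, which implies ours. Since $\tau\le1/\mu$, Theorem 1 contains (1) up to a constant.

The gain can be arbitrarily large. For example, let $R=1$ and take the two losses $\frac12\sum_k(w_k-w_k^*)^2/k\pm d^{-1/2}\sum_kw_k$. The quantization terms in (1) have order $\delta\sqrt d+\delta^2d$. After tuning, (2) gives $\sqrt\delta+\delta d^{1/6}$.

To state the matching lower bound, fix positive $L\le L_1$, $\sigma$, $\sigma_1$, $R$ and $\delta$. Let $W(\alpha,T)$ be the supremum of $\mathbf E\,\Delta(\bar w_T)$ over all $d,n,b$ and all problems satisfying our assumptions with $\mu=0$.

**Theorem 2.** *(a) If $T\ge8$, $\alpha T\ge1/L$ and $R\ge50\,\delta\max\{1,\alpha L_1\}$, then $W(\alpha,T)$ is at least an absolute constant times the right side of (2), with $\tau=\alpha T$.*

*(b) For all values of the parameters, $\inf_{\alpha,T}W(\alpha,T)\asymp\min\{LR^2,\epsilon_*\}$, where*

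$$\epsilon_*=\delta L_1R+\min\Big\{\delta\sigma_1,\ \ R\sqrt{\delta\sigma L_1}+\delta\,\sigma_1^{1/3}(L_1R)^{2/3}\Big\}.$$

In particular, the cube root is the true behavior of LP-SGD. No choice of constant step size and stopping time eliminates $\sigma_1$.

## 4 QUANTIZATION WITH FINITELY MANY RANDOM BITS

The term $\sigma_1^{1/3}$ comes from a very large number of very small gradient entries, each of which occasionally triggers a full grid step. We can suppress these entries by truncation. Let $\theta=\delta/(\alpha T)$ and $F(v)=\operatorname{sign}(v)\,\theta\lfloor|v|/\theta\rfloor$. *Truncated LP-SGD* runs

$$w_{t+1}=Q\big(w_t-\alpha F(\nabla f_{i_t}(w_t))\big).$$

All rounding probabilities are now multiples of $1/T$. When $T$ is a power of two, each rounding therefore uses $\log_2T$ random bits. No residual or high-precision copy of the model is stored.

**Theorem 3.** *Suppose that Assumptions 1–4 hold with $\mu=0$. Let $\tau=\alpha T$, and suppose that $\alpha L^2\tau\le1/2$. Then truncated LP-SGD satisfies*

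$$\mathbf E\,\Delta(\bar w_T)\lesssim\frac{R^2}{\tau}+\alpha\sigma^2+\delta^2L_1^2\tau+\delta\min\{\sigma_1,\ \sigma L_1\tau\}.$$

After tuning, the error is $\mathcal O(\delta L_1R+R\sqrt{\delta\sigma L_1})$, however large $d$ and $\sigma_1$ are.

**Convex losses.** Assumption 2 constrains every sample, which is restrictive for dense data. When the $f_i$ are convex, a much weaker condition on their average is enough.

**Theorem 4.** *Suppose that the $f_i$ are convex and satisfy Assumption 1, and that $\mathbf E\|\nabla f_i(w^*)\|_2^2\le\sigma^2$. Suppose also that, for some $p\in(2,4]$,*

$$\Delta(w^*+v)\le M\|v\|_p^2\quad\text{for all }v.$$

*If $\alpha\le1/(16L)$ and $\tau=\alpha T\ge1/L$, then for every $\epsilon>0$ truncated LP-SGD satisfies*

$$\mathbf E\,\Delta(\bar w_T)\lesssim\frac{R^2}{\tau}+\alpha\sigma^2+\epsilon+\delta^2M\big(864\,M\tau^2(L+\sigma^2/\epsilon)\big)^{2/(p-2)}.$$

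*In contrast, for $p=2$ and every $\delta>0$, there is such a problem with $M=L/2$ on which every grid point has gap at least $LR^2/2$.*

Thus, for $p>2$, any accuracy can be reached with a spacing $\delta$ that does not depend on $d$. The growth condition for $p>4$ implies the one for $p=4$.

As an example, consider least squares with features of norm at most one and a diagonal second-moment matrix. That matrix has trace at most one, so Theorem 4 applies with $L=1$, $p=4$ and $M=1/2$. For dense features, both $L_1$ and $\sigma_1/\sigma$ can have order $\sqrt d$ on the same problem.

## 5 CONCLUSION

We determined the worst-case error of optimally tuned, constant-step LP-SGD on convex problems. It does not involve strong convexity, and it depends on large $\ell_1$ noise only through a cube root. Truncating the rounding probabilities removes that dependence too. We have not optimized the absolute constants, and we do not claim that the rates in Theorems 3 and 4 are optimal. Our lower bounds use a range wide enough that clipping never occurs. Extending the analysis to floating-point formats remains open.

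## A PROOF FOR RESULTS IN TABLE 1

Taking $\delta(2^{b-1}-1)=R$ puts $w^*$ in range and gives $b=\log_2\mathcal O(R/\delta)$. The quantization terms of (1) are $\mathcal O(\epsilon)$ exactly when $R/\delta\gtrsim S_1+\sqrt{\kappa_1A}$. Together with Lemma 1(b), this gives the first row.

For the other rows, use $\mu=0$ and choose

$$\tau=R^2/\epsilon,\qquad T\ge(\sigma^2+2L^2R^2)R^2/\epsilon^2,\qquad\alpha=\tau/T.\tag{3}$$

Then $\alpha L^2\tau\le1/2$, $R^2/\tau=\epsilon$ and $\alpha\sigma^2\le\epsilon$. The terms

$$\delta^2L_1^2\tau,\qquad\delta\sigma_1,\qquad\delta\sigma L_1\tau,\qquad\delta L_1\sqrt{\delta\sigma_1\tau}$$

are at most $\epsilon$ when $R/\delta$ is at least $A$, $S_1$, $AS$ and $A^{2/3}S_1^{1/3}$, respectively. Theorems 1 and 3 now give the remaining rows, after rescaling $\epsilon$ by a constant.

## B PROOF FOR THEOREMS

We prove the lemmas first, then the upper bounds, and then the lower bounds.

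If $J$ is the unbiased rounding of a scalar $-a$ to an adjacent multiple of $\delta$, then

$$\mathbf EJ=-a,\qquad\operatorname{Var}J\le\min\{\delta|a|,\delta^2/4\},\qquad\mathbf EJ^2\ge\delta|a|,\qquad\Pr(J\ne0)\le|a|/\delta.\tag{4}$$

The third fact holds because $J^2\ge\delta|J|$. Clipping never moves a coordinate away from the corresponding coordinate of $w^*$. Our potentials are nondecreasing in each $|w_k-w_k^*|$, so we may ignore clipping in the upper bounds.

**Proof of Lemma 1.** Convolution with a smooth, compactly supported probability density preserves each Lipschitz condition. The smoothed functions and gradients converge pointwise as the support shrinks. So in (a) we may assume that $f_i$ is smooth. The two conditions then say that every Hessian $G$ satisfies $\|G\|_{2\to1}\le L_1$ or $\|G\|_{\infty\to2}\le L_1$, respectively. These norms are equal by duality, since $G$ is symmetric.

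For (b), strong convexity and (a) give $\mu\sqrt d\le\|\nabla f(\mathbf 1)-\nabla f(0)\|_2\le L_1$.

For (c), separating real and imaginary parts shows that $\|G\|_{\infty\to2}\le\sqrt2L_1$ over $\mathbb C$. By duality, $\|G\|_{2\to1}$ has the same bound. The Riesz–Thorin theorem gives

$$\|G\|_{4\to4/3}\le\|G\|_{\infty\to2}^{1/2}\|G\|_{2\to1}^{1/2}\le\sqrt2L_1.$$

Hence $v^TGv\le\sqrt2L_1\|v\|_4^2$. Taylor's formula and passage to the limit yield $f(w+v)\le f(w)+\langle\nabla f(w),v\rangle+L_1\|v\|_4^2$. Take $w=w^*$. ∎

**Proof of Lemma 2.** Write $\rho=\sqrt{r^2+u^2}$. Then $\varphi'=hu/\rho=u-c$ and $\varphi''=1-(r/\rho)^3$. We record the bounds

$$h\le|u|,\qquad|c|\le\min\{r,|u|\},\qquad c^2\le2rh,\qquad0\le\varphi''\le\min\{1,3h/r\},\qquad(\varphi')^2\le h^2\varphi''.\tag{5}$$

The third follows from $c^2=r^2h(\rho+r)/\rho^2$. The last two follow from $1-t^2\le1-t^3\le3(1-t)$ at $t=r/\rho$.

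We have $\varphi''(u)=\psi(u^2/r^2)$, where $\psi(t)=1-(1+t)^{-3/2}$. This function is increasing and concave with $\psi(0)=0$, so it is subadditive, and $\psi(t)\le3t/2$. Since $(u+s)^2\le2u^2+2s^2$, it follows that

$$\varphi''(u+s)\le2\varphi''(u)+3\eta\qquad\text{for }|s|\le\delta.$$

Now consider one coordinate, with $J$ as in (4), and expand $\varphi(u+J)$ to first order. If $|a|\le\delta$, then $|J|\le\delta$ and $\mathbf EJ^2=\delta|a|$. The expected remainder is then at most $\delta|a|(\varphi''(u)+3\eta/2)$. If $|a|>\delta$, the expected remainder is at most $\frac12\mathbf EJ^2\le a^2$. In both cases,

$$\mathbf E\varphi(u+J)\le\varphi(u)-a\varphi'(u)+a^2+\delta|a|\big(\varphi''(u)+3\eta/2\big).$$

Multiply by two and sum over coordinates. ∎

**Lemma 3.** *Let $K,B\ge0$ and $P_t\ge0$, with $P_0$ deterministic. Suppose that, for all $t<T$,*

$$\mathbf EP_{t+1}\le(1+K/T)\,\mathbf EP_t-\alpha\,\mathbf E\Delta(w_t)+\alpha B.$$

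*Then $\mathbf E\Delta(\bar w_T)\le e^K\big(P_0/(\alpha T)+B\big)$.*

**Proof.** Multiply by $(1+K/T)^{-t-1}\in[e^{-K},1]$ and sum over $t<T$. ∎

In one-step estimates we condition on $w=w_t$ and write

$$x=w-w^*,\quad X=\|x\|_2,\quad H=\|h(x)\|_2,\quad c=c(x),\quad\Delta=\Delta(w),\quad g=\nabla f_{i_t}(w).$$

A subscript $+$ denotes the next iterate. We put $\hat g=g$ for LP-SGD and $\hat g=F(g)$ for truncated LP-SGD.

**Lemma 4.** *If $f$ is convex, both algorithms satisfy*

$$\mathbf EH_+^2\le\Big(1+\frac1T\Big)H^2-2\alpha\Delta+2\alpha\Delta(w^*+c)+\alpha\,\mathbf E\Big[2\alpha\|g\|_2^2+3\delta\sum_k|g_k|\varphi''(x_k)+3\delta\eta\|\hat g\|_1\Big].$$

**Proof.** Apply Lemma 2 with $a=\alpha\hat g$, and use $|\hat g_k|\le|g_k|$ in its last three terms. For the inner product, note that $(g_k-\hat g_k)^2\le\theta|g_k|$ and $\alpha T\theta=\delta$. By (5) and the AM–GM inequality,

$$2\alpha|(g_k-\hat g_k)\varphi'(x_k)|\le\frac{h(x_k)^2}{T}+\alpha^2T(g_k-\hat g_k)^2\varphi''(x_k)\le\frac{h(x_k)^2}{T}+\alpha\delta|g_k|\varphi''(x_k).$$

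This bounds the cost of replacing $\hat g$ by $g$ in the inner product. Finally, convexity gives $\mathbf E\langle g,x-c\rangle\ge f(w)-f(w^*+c)$. ∎

Under Assumptions 1–4 we split $g=g'+g''$ into a part bounded in $\ell_2$ and a part bounded in $\ell_1$. We use one of two choices:

- $g'=\nabla f_{i_t}(w^*+c)$, with $(s_2,s_1)=(\sigma,0)$;
- $g'=\nabla f_{i_t}(w^*+c)-\nabla f_{i_t}(w^*)$, with $(s_2,s_1)=(0,\sigma_1)$.

By (5), $\|c\|_\infty\le r$ and $\|x-c\|_2\le H$. For either choice, Lemma 1(a) and the assumptions therefore give

$$(\mathbf E\|g'\|_2^2)^{1/2}\le s_2+L_1r,\qquad\mathbf E\|g''\|_1\le s_1+L_1H,\qquad(\mathbf E\|g\|_2^2)^{1/2}\le\sigma+L_1r+LH.\tag{6}$$

**Lemma 5.** *Suppose that Assumptions 1–4 hold, $\tau=\alpha T$, $\alpha L^2\tau\le1/2$ and $r^2\ge\delta^2+\delta s_2/L_1$. Then both algorithms satisfy*

$$\mathbf EH_+^2\le(1+5/T)H^2-2\alpha\Delta+\alpha\big(6\alpha\sigma^2+163\tau L_1^2r^2+3\delta s_1+3\delta\eta\,\mathbf E\|\hat g\|_1\big).$$

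**Proof.** The condition on $r$ gives

$$\delta(s_2+L_1r)/r\le2L_1r.\tag{7}$$

Using Lemma 1(c) and (5)–(7), we bound the terms of Lemma 4 as follows:

$$\begin{aligned}
2\Delta(w^*+c)&\le2L_1\|c\|_4^2\le4L_1rH,\\
2\alpha\,\mathbf E\|g\|_2^2&\le6\alpha\sigma^2+6\tau L_1^2r^2+3H^2/\tau,\\
3\delta\,\mathbf E\sum_k|g_k|\varphi''(x_k)&\le\frac{9\delta H}{r}\mathbf E\|g'\|_2+3\delta\,\mathbf E\|g''\|_1\le21L_1rH+3\delta s_1.
\end{aligned}$$

To finish, use $25L_1rH\le H^2/\tau+157\tau L_1^2r^2$ and $\alpha/\tau=1/T$. ∎

**Proof of Theorem 1.** *Step 1: the Euclidean potential.* This step follows Li and De Sa. Their proof treats the cross term between $\nabla f_i(w^*)$ and $\nabla f_i(w)-\nabla f_i(w^*)$ as zero. It need not vanish, so we bound it.

By (4) and Assumptions 1–4,

$$\mathbf EX_+^2\le(1-\alpha\mu)X^2-2\alpha\Delta+\alpha^2(\sigma+LX)^2+\alpha\delta(\sigma_1+L_1X).$$

We have $\alpha(\sigma+LX)^2\le3\alpha\sigma^2+3X^2/(4\tau)$ and $\delta L_1X\le X^2/(4\tau)+\delta^2L_1^2\tau$. Also $\alpha/\tau-\alpha\mu\le1/T$. Thus

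$$\mathbf EX_+^2\le(1+1/T)X^2-2\alpha\Delta+\alpha\big(3\alpha\sigma^2+\delta\sigma_1+\delta^2L_1^2\tau\big).\tag{8}$$

Lemma 3 gives (2) with the first entry of the minimum.

Assumption 4 also holds with $\sigma\sqrt d$ in place of $\sigma_1$. If $\tau=1/\mu$, then $\sigma\sqrt d\le\sigma L_1\tau$ by Lemma 1(b), so the second entry follows as well. It remains to obtain the second entry when $\tau=\alpha T$.

*Step 2: the combined potential.* Take $(s_2,s_1)=(\sigma,0)$ and

$$r^2=\delta^2+\frac{\delta\sigma}{L_1}+\frac1{L_1}\sqrt{\frac{\delta^3\sigma_1}{\tau}},\qquad P=H^2+\eta X^2.$$

The last term of Lemma 5 satisfies

$$3\delta\eta\,\mathbf E\|g\|_1\le3\eta\delta\sigma_1+\eta X^2/\tau+\tfrac94\eta\delta^2L_1^2\tau.$$

Add $\eta$ times (8) to Lemma 5, and use $\eta\le1$ and $\delta\le r$. This gives

$$\mathbf EP_+\le(1+5/T)P-2\alpha\Delta+\alpha\big(9\alpha\sigma^2+167\tau L_1^2r^2+4\eta\delta\sigma_1\big).$$

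By our choice of $r$,

$$\tau L_1^2r^2=\delta^2L_1^2\tau+\delta\sigma L_1\tau+\delta L_1\sqrt{\delta\sigma_1\tau},\qquad\eta\delta\sigma_1=\frac{\delta^3\sigma_1}{r^2}\le\delta L_1\sqrt{\delta\sigma_1\tau}.$$

Since $P_0\le2R^2$, Lemma 3 completes the proof. ∎

**Proof of Theorem 3.** Use either splitting, with $r^2=\delta^2+\delta s_2/L_1$. If $\hat g_k\ne0$, then $|g_k|\ge\theta$, so $|g_k|\le g_k^2/\theta$. At least one of $|g_k'|$ and $|g_k''|$ is at least $|g_k|/2$. Hence

$$|\hat g_k|\le4(g_k')^2/\theta+2|g_k''|.$$

By (6), (7) and $\delta/\theta=\tau$,

$$3\delta\eta\,\mathbf E\|\hat g\|_1\le12\tau\eta(s_2+L_1r)^2+6\delta s_1+6L_1rH\le57\tau L_1^2r^2+6\delta s_1+H^2/\tau.$$

Substitute this in Lemma 5, and apply Lemma 3 with $P=H^2$ and $K=6$. We obtain

$$\mathbf E\Delta(\bar w_T)\lesssim R^2/\tau+\alpha\sigma^2+\delta^2L_1^2\tau+\delta s_2L_1\tau+\delta s_1.$$

Take the better of the two splittings. ∎

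**Proof of Theorem 4.** For convex losses satisfying Assumption 1, $\mathbf E\|\nabla f_i(w)-\nabla f_i(w^*)\|_2^2\le2L\Delta(w)$ (Johnson and Zhang, 2013, equation (8)). Thus $\mathbf E\|g\|_2^2\le2\sigma^2+4L\Delta$.

Truncation gives $\delta\|\hat g\|_1\le\tau\|g\|_2^2$. Since $2\alpha|\langle\hat g,x\rangle|\le X^2/T+\alpha\tau\|g\|_2^2$ and $\alpha\le\tau$, (4) yields

$$\mathbf EX_+^2\le(1+1/T)X^2+3\alpha\tau\,\mathbf E\|g\|_2^2.$$

By (5), we also have

$$3\delta\sum_k|g_k|\varphi''(x_k)\le9\delta\|g\|_2H/r\le H^2/\tau+21\tau\eta\|g\|_2^2.$$

For $P=H^2+\eta X^2$, Lemma 4 therefore gives

$$\mathbf EP_+\le(1+2/T)P-2\alpha\Delta+2\alpha M\|c\|_p^2+\alpha(2\alpha+27\tau\eta)(2\sigma^2+4L\Delta).$$

Choose $r$ so that $1/\eta=216\tau(L+\sigma^2/\epsilon)$, which is at least one. The last term is then at most $\alpha(\Delta+4\alpha\sigma^2+\epsilon/4)$.

By (5), $\|c\|_2^2\le P/\eta$ and $\|c\|_4^4\le4\delta^2P/\eta$. Hölder's inequality gives

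$$\|c\|_p^p\le(\|c\|_2^2)^{(4-p)/2}(\|c\|_4^4)^{(p-2)/2}\le4\delta^{p-2}P/\eta.$$

Young's inequality with exponents $p/2$ and $p/(p-2)$ then gives

$$M\|c\|_p^2\le(P/\tau)^{2/p}\cdot M(4\tau\delta^{p-2}/\eta)^{2/p}\le P/\tau+\delta^2M(4M\tau/\eta)^{2/(p-2)}.$$

Lemma 3 with $K=4$ proves the upper bound.

For $p=2$, take $f=\frac L2\|w-w^*\|_2^2$, $w_0=0$ and $w^*=R\mathbf 1/\sqrt d$, with $d\ge4R^2/\delta^2$. The origin is a nearest grid point to $w^*$, so every grid point has gap at least $LR^2/2$. ∎

**Proof of Theorem 2.** Let $\tau=\alpha T$. Every instance starts at $w_0=0$. Only finitely many points can be reached in $T$ steps, so we can choose $b$ large enough that $w^*$ is in range and no clipping occurs.

In Instances 1–5 we assume $T\ge8$ and $\tau\ge1/L$, which imply $L_1\tau\ge1$. Only Instance 5 uses the condition on $R$. We will use the following fact about nonnegative sequences:

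$$u_{t+1}\ge(1-3/T)u_t+\beta/T\ \text{ for all }t<T\quad\Longrightarrow\quad u_t\gtrsim\beta\ \text{ for }T/2\le t<T.\tag{9}$$

Indeed, $u_t\ge(t/T)(1-3/T)^T\beta$ and $(1-3/T)^T\ge(5/8)^8$. The output comes from these times with probability at least $1/3$.

*Instance 1: the term $R^2/\tau$.* Let $d=n=1$ and $f=(w-R)^2/(2\tau)$. Unbiasedness gives $R-\mathbf Ew_t=(1-1/T)^tR\ge R/e$ for $t<T$. By Jensen's inequality, $W\gtrsim R^2/\tau$.

*Instance 2: the term $\alpha\sigma^2$.* Let $d=1$ and $f_i=w^2/(2\tau)+\xi_iw$. Take $\xi_1=-\xi_2=\sigma\sqrt{n/2}$ and all other $\xi_i=0$. Then $\mathbf E\xi_i^2=\sigma^2$, and $\mathbf E|\xi_i|\le\sigma_1$ for large $n$. We have

$$\mathbf Ew_{t+1}^2\ge(1-2/T)\,\mathbf Ew_t^2+\alpha^2\sigma^2.$$

By (9) with $\beta=\tau\alpha\sigma^2$, we get $W\gtrsim\alpha\sigma^2$.

*Instance 3: the term $\min\{\delta\sigma_1,\delta\sigma L_1\tau\}$.* Let $d=\lfloor L_1^2\tau^2\rfloor$ and $s=\min\{\sigma_1/d,\sigma/\sqrt d\}$. The two losses $\|w\|_2^2/(2\tau)\pm s\langle\mathbf 1,w\rangle$ satisfy the assumptions, and $\mathbf E|g_k|\ge s$ at every point. By (4),

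$$\mathbf Ew_{t+1,k}^2\ge(1-2/T)\,\mathbf Ew_{t,k}^2+\alpha\delta s.$$

By (9), $W\gtrsim\delta sd\gtrsim\min\{\delta\sigma_1,\delta\sigma L_1\tau\}$.

*Instance 4: the term $\min\{\delta\sigma_1,\delta L_1\sqrt{\delta\sigma_1\tau}\}$.* We need a convex function that detects one displaced coordinate among arbitrarily many, with smoothness independent of their number. We use a symmetrized form of the smoothed maximum behind 1.5-entmax (Peters et al., 2019):

$$\Psi(y)=\max_{\|z\|_1\le1}\Big\{\langle z,y\rangle-\tfrac23\sum_k|z_k|^{3/2}\Big\},\qquad y\in\mathbb R^m.$$

This function is convex and nonnegative, with $\Psi(0)=0$. Taking $z$ to be a signed basis vector shows that $\Psi(y)\ge1/3$ whenever $\|y\|_\infty\ge1$. The maximizer is unique, so it equals $\nabla\Psi(y)$. In particular, $\|\nabla\Psi\|_1\le1$ and $\nabla\Psi(0)=0$.

Let $\lambda(y)$ be the least $\lambda\ge0$ with $\sum_k(|y_k|-\lambda)_+^2\le1$, and put $v_k=\operatorname{sign}(y_k)(|y_k|-\lambda(y))_+$. The optimality conditions give $\partial_k\Psi(y)=v_k|v_k|$. The number $\lambda(y)+\|y-y'\|_\infty$ is feasible for $y'$, so $\lambda$ is 1-Lipschitz in $\ell_\infty$. Consequently

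$$\|\nabla\Psi(y)-\nabla\Psi(y')\|_2\le(\|v\|_2+\|v'\|_2)\|v-v'\|_\infty\le4\|y-y'\|_\infty.\tag{10}$$

Now set

$$N=\lceil\sigma_1\tau/\delta\rceil,\qquad\nu=\frac{\sigma_1\tau}{\delta N}\le1,\qquad\gamma=\min\{1/\tau,\ L_1/\sqrt N\}.$$

Divide $w\in\mathbb R^{Nm}$ into $N$ blocks $w^{(j)}$ of size $m$, and take the two losses

$$f_\pm(w)=\frac{\gamma\delta^2}4\sum_{j=1}^N\Psi(w^{(j)}/\delta)\pm\frac{\sigma_1}{Nm}\langle\mathbf 1,w\rangle.$$

By (10), their gradients are $\gamma$-Lipschitz from $\ell_2$ to $\ell_2$, and $\gamma\sqrt N$-Lipschitz from $\ell_\infty$ to $\ell_2$. With Lemma 1(a), this gives Assumptions 1 and 2. At $w^*=0$, the gradients have $\ell_1$ norm $\sigma_1$ and $\ell_2$ norm $\sigma_1/\sqrt{Nm}$. The latter is at most $\sigma$ for large $m$.

Let $\pi_t$ be the probability that a given block is nonzero at time $t$. In a zero block, each coordinate moves independently with probability $\nu/(mT)$. The block therefore becomes nonzero with probability at least $1-e^{-\nu/T}\ge\nu/(2T)$. By (4), a nonzero block changes with probability at most $\alpha\gamma/4+\nu/T\le2/T$. Hence

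$$\pi_{t+1}\ge(1-2/T)\pi_t+(1-\pi_t)\frac{\nu}{2T}\ge(1-3/T)\pi_t+\frac{\nu}{2T}.$$

Each nonzero block contributes at least $\gamma\delta^2/12$ to the gap. By (9),

$$W\gtrsim\gamma\delta^2N\nu=\delta\sigma_1\min\{1,L_1\tau/\sqrt N\}\gtrsim\min\{\delta\sigma_1,\ \delta L_1\sqrt{\delta\sigma_1\tau}\}.$$

The last step uses $L_1\tau\ge1$ if $N=1$, and $N\le2\sigma_1\tau/\delta$ otherwise.

*Instance 5: the term $\delta^2L_1^2\tau$.* Let $d$ be the largest power of two with $d\le L_1^2\tau^2$. If $R\ge\delta\sqrt d/2$, Instance 1 already gives this term. Otherwise $\sqrt d>100$. Put $w^*=R\mathbf 1/\sqrt d$, so that every grid point has $X\ge R\ge50\delta\max\{1,\alpha L_1\}$.

Let $U$ be the symmetric orthogonal Sylvester–Hadamard matrix, whose entries are $\pm d^{-1/2}$. Let $G=\pm\Xi U\Xi$, where the sign and the diagonal sign matrix $\Xi$ are independent and uniform. Use the losses $x^T(I+G)x/(4\tau)$. They satisfy the assumptions, and their average is $X^2/(4\tau)$.

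The update $a=\alpha g=(I+G)x/(2T)$ satisfies

$$\mathbf Ea=\frac{x}{2T},\qquad\|a\|_2\le\frac XT,\qquad\delta\|a\|_1\le\frac{X^2}{50},\qquad\mathbf E\|a\|_1\ge\frac{\mathbf E\|Gx\|_1}{2T}\ge\frac{X\sqrt d}{3T}.$$

The last chain uses the symmetry of the sign and Khinchin's inequality: $\mathbf E|\sum_j\xi_jx_j|\ge\|x\|_2/\sqrt2$ for independent uniform signs $\xi_j$ (Szarek, 1976).

Let $J=x_+-x$ and $V=\mathbf E[\|J\|_2^2\mid G]$. By (4), $\delta\|a\|_1\le V\le(\frac1{64}+\frac1{50})X^2$. Given $G$, the $J_k$ are independent, with $|J_k|\le(\frac18+\frac1{50})X$ and $\operatorname{Var}J_k\le\delta X/T$. Therefore

$$\mathbf E[\|J\|_2^4\mid G]\le V^2+\big(\tfrac18+\tfrac1{50}\big)^2X^2V\le\frac{X^2V}4,\qquad\mathbf E\langle x,J\rangle^2\le\frac{X^4}{T^2}+\frac{\delta X^3}{T}.$$

Put $Z=X_+^2-X^2=2\langle x,J\rangle+\|J\|_2^2$. Then

$$\mathbf EZ=-\frac{X^2}T+\mathbf EV,\qquad\mathbf EZ^2\le\frac{8X^4}{T^2}+\frac{8\delta X^3}T+\frac{X^2\,\mathbf EV}2.$$

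Since $\sqrt{1+z}\ge1+z/2-z^2/2$ for $z\ge-1$,

$$\mathbf EX_+\ge X+\frac{\mathbf EZ}{2X}-\frac{\mathbf EZ^2}{2X^3}\ge\Big(1-\frac1T\Big)X+\frac{\mathbf EV}{4X}-\frac{4\delta}T\ge\Big(1-\frac1T\Big)X+\frac{\delta\sqrt d}{24T}.$$

By (9) and Jensen's inequality, $W\gtrsim\delta^2d/\tau\gtrsim\delta^2L_1^2\tau$.

The terms from Instances 3 and 4 sum to at least the minimum in (2). Since $W$ dominates each of the five terms up to a constant, it dominates their sum up to a constant. This proves (a).

*Part (b), upper bound.* Taking $T=1$ gives a gap of at most $LR^2/2$. Taking (3) with $\epsilon=\epsilon_*$ gives $W\lesssim\epsilon_*$, by Theorem 1 and the calculation in Appendix A.

*Part (b), lower bound.* First consider $f=\frac L2(w-R)^2$ in one dimension. If $T<8$, the output is $w_0$ with probability at least $1/8$. If $\tau<1/L$, then $R-\mathbf Ew_t=(1-\alpha L)^tR\ge R/e$ for $t<T$. In both cases $W\gtrsim LR^2$.

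In all other cases, Instances 1, 3 and 4 give

$$W\gtrsim\min\Big\{\delta\sigma_1,\ \frac{R^2}\tau+\delta\sigma L_1\tau+\delta L_1\sqrt{\delta\sigma_1\tau}\Big\}\gtrsim\min\Big\{\delta\sigma_1,\ R\sqrt{\delta\sigma L_1}+\delta\sigma_1^{1/3}(L_1R)^{2/3}\Big\},$$

where the second step is the weighted AM–GM inequality.

Finally, take $d=\lceil4R^2/\delta^2\rceil$, $w^*=R\mathbf 1/\sqrt d$ and $f=\frac\lambda2\|w-w^*\|_2^2$, with $\lambda=\min\{L,L_1/\sqrt d\}$. Every grid point has gap at least $\lambda R^2/2$. If $d=1$ then $\lambda=L$, and otherwise $d\le8R^2/\delta^2$. Hence $W\gtrsim\min\{LR^2,\delta L_1R\}$.

Together these bounds give $W(\alpha,T)\gtrsim\min\{LR^2,\epsilon_*\}$ for every $\alpha$ and $T$. ∎
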